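\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\norm#1{\|#1\|}
\def\ip#1#2{\langle #1,#2\rangle}
\def\sign{\mathrm{sign}}
\def\supp{\mathrm{supp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{\bf Sharp signal strength thresholds for nonconvex square-root-loss regression problems with an unknown noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far a regularizer added to the square-root loss can remove the bias of the Lasso when the noise level is unknown. The noise is Gaussian, its level lies in an interval whose endpoints have a fixed ratio $R>1$, and the nonzero coefficients are at least $K>1$ times the detection threshold. The results are asymptotic and concern the regime $s\log(n/s)=o(m)$, $s=o(n)$, with $m$ samples, $n$ predictors and sparsity $s$. For designs with vanishing restricted isometry constants, the optimal bias of a global minimizer is $(\sqrt R-K)_+/(\sqrt R-1)$ times that of the Lasso. The lower bound holds for every regularizer, including nonseparable and discontinuous ones. For sufficiently incoherent designs and $s=n^{o(1)}$, the oracle property has three different sharp thresholds. It is $K=R$ for all $s$-sparse d-stationary points and $K=\sqrt R$ for global minimizers. For the limit of the proximal majorization-minimization algorithm of Tang, Wang, Sun and Toh, with exactly solved subproblems, it is $K=1$. Thus for $1<K<\sqrt R$ the algorithm has a guarantee that global minimization cannot have with any regularizer.
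\end{abstract}

\section{Introduction}

A basic task in high-dimensional statistics is to recover a sparse vector $\beta^*\in\R^n$ from the linear model
\begin{equation}\label{model}
b=X\beta^*+\varsigma\xi,\qquad \xi\sim N(0,I_m),
\end{equation}
where the design $X\in\R^{m\times n}$ is known and the noise level $\varsigma$ is not. The Lasso \cite{Tib} has two well-known drawbacks for this task. Its tuning parameter must be proportional to $\varsigma$, and it shrinks even very large coefficients. The square-root Lasso (srLasso) of Belloni, Chernozhukov and Wang \cite{BCW}, or equivalently the scaled Lasso \cite{SZ}, removes the first drawback by using the loss $\norm{X\beta-b}$ in place of its square. Oracle inequalities for it and for other norm regularizers are given in \cite{SvdG,Der}.

The second drawback is addressed by nonconvex regularizers such as SCAD \cite{FL} and MCP \cite{Zha}. With the squared loss and a tuning parameter proportional to $\varsigma$, they can return the oracle estimator, that is, the least squares fit on the true support. Under suitable conditions this has been proved for global minimizers \cite{ZZ}, for all stationary points \cite{LW}, and for the output of a local algorithm started from the Lasso \cite{FXZ}. In all three cases the required signal strength is of the same order.

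Tang, Wang, Sun and Toh \cite{TWST} combined the two remedies in the problem
\begin{equation}\label{prob}
\min_{\beta\in\R^n}\Big\{g(\beta):=\norm{X\beta-b}+P(\beta)\Big\},
\end{equation}
where
\begin{equation}\label{dc}
P=\lambda p-q,\qquad \lambda>0,\quad p\ \mbox{a norm},\quad q\ \mbox{convex and continuously differentiable}.
\end{equation}
Their proximal majorization-minimization (PMM) algorithm starts from an approximate solution of the convex problem with $q=0$, and they give conditions under which it converges to a d-stationary point of \eqref{prob}. Their oracle inequality concerns only the convex first stage. This leaves open whether the nonconvex problem keeps the advantages of both of its ingredients.

Earlier results do not settle this. Sardy, van Cutsem and van de Geer \cite{SCG} show that local minimality of the origin can be calibrated without knowing $\varsigma$, also for nonconvex penalties. The closest lower bound that we know is Bellec's trade-off between the noise barrier and the large signal bias \cite{Bel}. Like the bounds of \cite{CM}, it relies on convexity. The bounds of \cite{ZWJ} allow nonconvex penalties, but they concern separable penalties and ill-conditioned designs. Moreover, an unknown $\varsigma$ is not by itself an obstacle, since one can refit after the srLasso \cite{BCW2} or use adaptive iterative thresholding \cite{Nda}. Any lower bound must therefore come from the form of \eqref{prob}.

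In this paper, we aim to find the exact limits of \eqref{prob} over all choices of $P$. Let the columns of $X$ have unit length, let $\beta^*$ have at most $s$ nonzero entries, and put $\Lambda=\sqrt{2\log(n/s)}$. Suppose that $1\le\varsigma\le R$ and that the nonzero entries of $\beta^*$ are at least $K\varsigma\Lambda$ in absolute value. The constants $K$ and $R$ are fixed while $n/s\to\infty$ and $s\Lambda^2=o(m)$. The srLasso biases each nonzero entry by about $\varsigma\Lambda$, and we take this as the unit of bias. Our main result, Theorem \ref{thm:bias}, assumes that the restricted isometry constant of order $2s$ tends to zero. It states that for $K,R>1$ the optimal bias of a global minimizer is
\begin{equation}\label{curve}
\frac{(\sqrt R-K)_+}{\sqrt R-1}.
\end{equation}
The lower bound holds for every function $P$, and regularizers of the form \eqref{dc} with $p=\norm{\cdot}_1$ approach it. In particular, if no upper bound on $\varsigma$ is available, then no regularizer gives a global minimizer with a smaller bias than the srLasso.

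For incoherent designs and $s=n^{o(1)}$ (Assumption \ref{as:inc}), we also determine when the oracle estimator can be obtained exactly. The answer depends on what is meant by a solution of \eqref{prob}.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
notion of solution & threshold for $K$ & result\\ \hline
limit of the PMM algorithm with exact subproblems & $1$ & Theorem \ref{thm:pmm}\\
global minimizer & $\sqrt R$ & Theorem \ref{thm:global}\\
every d-stationary point with at most $s$ nonzeros & $R$ & Theorem \ref{thm:stat}\\ \hline
\end{tabular}
\end{center}
Above each threshold a regularizer of the form \eqref{dc} succeeds, and below it every regularizer fails. Hence the d-stationarity proved in \cite{TWST} does not account for the statistical accuracy of the PMM algorithm. Neither would global optimality.

The value $\sqrt R$ has a simple explanation. Fitting a coefficient of size $t$ lowers the loss by about $t^2/(2\varsigma\sqrt m)$. The gain is $R\Lambda^2/(2\sqrt m)$ for a large noise coefficient at $\varsigma=R$, and $K^2\Lambda^2/(2\sqrt m)$ for the weakest signal at $\varsigma=1$. A fixed price per variable can separate the two when $K^2>R$. The difficulty is to exclude all other regularizers, including those that couple the coordinates or fit part of the noise in order to learn $\varsigma$. We do so by adding the optimality inequalities around a cycle of data vectors, which cancels $P$. This is the cyclical monotonicity argument of optimal transport \cite{GM}. To close the cycle, we couple pure noise with a planted sparse signal by means of Talagrand's transport inequality \cite{Tal}.

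\section{Preliminary}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\beta}_0$ for the number of nonzero entries of $\beta$, $e_j$ for the $j$-th coordinate vector, and $\gamma$ for the law $N(0,I_m)$. For a matrix, $\norm{\cdot}_\infty$ is the largest absolute row sum. If every diagonal entry of $A$ exceeds the absolute sum of the other entries in its row by at least $a>0$, then $\norm{A^{-1}}_\infty\le 1/a$.

Throughout, the columns $X_j$ of $X$ have unit length. The coherence is $\mu=\max_{i\ne j}|\ip{X_i}{X_j}|$. The restricted isometry constant $\delta_k$ is the least $\delta$ with $|\norm{Xh}^2-\norm{h}^2|\le\delta\norm{h}^2$ whenever $\norm{h}_0\le k$. Let $S=\supp(\beta^*)$. The \emph{oracle estimator} $\beta^o$ is the least squares estimator supported on $S$, and $r^o=b-X\beta^o$ is its residual. If $\beta^*=0$, then $\beta^o=0$.

All limits are taken as $m\to\infty$, with $n$, $s\ge1$ and $X$ depending on $m$. For fixed $K>0$ and $R>1$, let
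\[
\cP(K,R)=\Big\{(\beta^*,\varsigma)\ \Big|\ 1\le\varsigma\le R,\ \ \norm{\beta^*}_0\le s,\ \ |\beta^*_j|\ge K\varsigma\Lambda\ \mbox{ for all } j\in S\Big\}.
\]
The lower endpoint $1$ only fixes the unit of $b$. We write $\cP(K,\infty)$ for the union of these sets over $R$. A statement holds \emph{with high probability} on a parameter set if, for each parameter, it holds on an event of probability $1-o(1)$. This $o(1)$, and all other $o$, $O$, $o_P$ and $O_P$ terms, are uniform over the parameter set.

A \emph{regularizer} is any function $P:\R^n\to(-\infty,+\infty]$ that is not identically $+\infty$. It may depend on $m,X,s,K$ and $R$, but not on $b$, $\beta^*$ or $\varsigma$.

\begin{definition}\label{def:bias}
A regularizer has \emph{bias at most} $\kappa\ge0$ on a parameter set if, with high probability on that set, problem \eqref{prob} has a global minimizer $\hat\beta$ with
\begin{equation}\label{biasdef}
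\norm{X(\hat\beta-\beta^*)}\le\varsigma\Lambda\Big(\kappa\sqrt{\norm{\beta^*}_0}+o(\sqrt s)\Big).
\end{equation}
\end{definition}

For $\beta^*=0$, inequality \eqref{biasdef} says that little noise is fitted. The oracle estimator has prediction error $O_P(\varsigma\sqrt s)$, so it satisfies \eqref{biasdef} with $\kappa=0$ when $\Lambda\to\infty$.

Suppose that $P$ is finite and directionally differentiable, as it is in \eqref{dc}. A point $\beta$ is \emph{d-stationary} if $g'(\beta;h)\ge0$ for all $h$. When $r=b-X\beta\ne0$, this means that
\begin{equation}\label{dstat}
P'(\beta;h)\ge\ip{X^Tr/\norm{r}}{h},\qquad\forall\,h\in\R^n.
\end{equation}
We parametrize the MCP by its slope $\lambda$ at the origin and the point $\vartheta$ at which it becomes flat:
\begin{equation}\label{mcp}
P(\beta)=\sum_{j=1}^n\int_0^{|\beta_j|}\lambda\,(1-t/\vartheta)_+\,dt .
\end{equation}

We shall use two known Gaussian inequalities. Talagrand's inequality \cite{Tal} states that $W_2^2(\nu,N(y,I_m))\le2\,\mathrm{KL}(\nu\,\|\,N(y,I_m))$ for every probability measure $\nu$ on $\R^m$ and every $y\in\R^m$. Here $W_2$ is the quadratic Wasserstein distance and $\mathrm{KL}$ is the relative entropy. The Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Ver} implies that if $\norm{X_i-X_j}^2\ge2(1-\delta)$ for all distinct $i,j\in J$, then, as $|J|\to\infty$,
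\begin{equation}\label{SF}
\E\max_{j\in J}\ip{X_j}{\xi}\ge(1-o(1))\sqrt{2(1-\delta)\log|J|}.
\end{equation}
We also need an expansion of the loss.

\begin{lemma}\label{lem:exp}
Let $x\ne0$, let $u=x/\norm{x}$, and let $\Pi$ be the orthogonal projection onto $u^\perp$. If $\norm{w}\le\norm{x}/2$, then
\[
\left|\,\norm{x-w}-\norm{x}+\ip{u}{w}-\frac{\norm{\Pi w}^2}{2\norm{x}}\right|\le\frac{\norm{w}^3}{\norm{x}^2}.
\]
\end{lemma}
\begin{proof}
Put $a=\norm{x}-\ip{u}{w}$. Then $\norm{x-w}-a=\norm{\Pi w}^2/(\norm{x-w}+a)$. The denominator is at least $\norm{x}$ and differs from $2\norm{x}$ by at most $2\norm{w}$.
\end{proof}

\section{The bias and the oracle property of the global minimizers}

We begin with two assumptions on the design. The first is used for the bias, and the second for exact recovery of the oracle estimator.

\begin{assumption}\label{as:rip}
We have $n/s\to\infty$, $s\Lambda^2=o(m)$ and $\delta_{2s}\to0$.
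\end{assumption}

\begin{assumption}\label{as:inc}
We have $n\to\infty$, $\log s=o(\log n)$, $s\log n=o(m)$ and $\mu\max\{s,\log n\}\to0$.
\end{assumption}

\begin{remark}
Assumption \ref{as:inc} implies Assumption \ref{as:rip}, since $\delta_{2s}\le2s\mu$. It also gives $\Lambda^2=(2+o(1))\log n$. Both assumptions allow $n\gg m$. For independent columns that are uniform on the sphere, standard estimates give $\delta_{2s}=O_P(\sqrt{s\log(en/s)/m})$ and $\mu=O_P(\sqrt{\log n/m})$ in these regimes.
\end{remark}

We need three lemmas. The first says that pure noise is close to noise plus a planted sparse signal with entries of size $\Lambda$.

\begin{lemma}\label{lem:couple}
Suppose that Assumption \ref{as:rip} holds. There are random vectors $\xi,\xi'\sim\gamma$ and $v\in\{0,1\}^n$ on a common probability space such that $\norm{v}_0=s$, $v$ is independent of $\xi$, and
\[
\E\norm{\xi'-\xi-\Lambda Xv}^2=o(s\Lambda^2).
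\]
\end{lemma}

The second lemma provides the regularizers that approach the lower bound. For $\alpha_0>0$, $\alpha_1\ge0$ and $M=s+2$, define
\begin{equation}\label{reg}
P(\beta)=(\alpha_1+M)\norm{\beta}_1-q(\beta),\qquad
q(\beta)=\max_{\norm{v}_\infty\le1,\ \norm{v}_1\le s}\Big\{M\ip{v}{\beta}-\alpha_0\norm{v}^2\Big\}.
\end{equation}
The function $q$ is the conjugate of a strongly convex function, so it is convex with a Lipschitz gradient. Hence $P$ has the form \eqref{dc} with $p=\norm{\cdot}_1$. The construction smooths the exact penalty for cardinality constraints in \cite{GTT}, and its purpose is to reproduce the $\ell_0$--$\ell_1$ penalty studied in \cite{MRD}.

\begin{lemma}\label{lem:reg}
Suppose that $\delta_s<1$. For the regularizer \eqref{reg} and any $b$, problem \eqref{prob} has a global minimizer, and its global minimizers are exactly those of
\begin{equation}\label{l0l1}
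\min_{\norm{\beta}_0\le s}\Big\{g_0(\beta):=\norm{X\beta-b}+\alpha_1\norm{\beta}_1+\alpha_0\norm{\beta}_0\Big\}.
\end{equation}
\end{lemma}

The third lemma collects standard facts about the oracle estimator.

\begin{lemma}\label{lem:oracle}
Suppose that Assumption \ref{as:inc} holds. With high probability on $\cP(K,\infty)$,
\[
\norm{r^o}=(1+o(1))\varsigma\sqrt m,\qquad
\norm{X^Tr^o}_\infty\le(1+o(1))\varsigma\Lambda,\qquad
\norm{\beta^o-\beta^*}_\infty=o(\varsigma\Lambda).
\]
\end{lemma}

We can now state the main result, which identifies \eqref{curve} as the optimal bias.

\begin{theorem}\label{thm:bias}
Suppose that Assumption \ref{as:rip} holds. Let $K\ge1$ and $R>1$, and put $\kappa_*=(\sqrt R-K)/(\sqrt R-1)$.
\begin{enumerate}[(a)]
\item If a regularizer has bias at most $\kappa$ on $\cP(K,R)$, then $\kappa\ge\kappa_*$.
\item Let $\kappa\in[0,1)$ satisfy $\kappa>\kappa_*$. Choose a constant $c$ with $R(1-\kappa)^2<c<(K-\kappa)^2$. Then the regularizer \eqref{reg} with
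\[
\alpha_0=\frac{c\Lambda^2}{2\sqrt m},\qquad\alpha_1=\frac{\kappa\Lambda}{\sqrt m}
\]
has bias at most $\kappa$ on $\cP(K,R)$. In fact, with high probability all of its global minimizers satisfy \eqref{biasdef}.
\end{enumerate}
\end{theorem}

The constant $c$ exists because $\kappa>\kappa_*$ is equivalent to $K-\kappa>\sqrt R(1-\kappa)$. When $K>\sqrt R$ we may take $\kappa=0$, and the conclusion can be strengthened.

\begin{theorem}\label{thm:global}
Suppose that Assumption \ref{as:inc} holds, and let $R>1$.
\begin{enumerate}[(a)]
\item If $K<\sqrt R$, there is no regularizer for which $\beta^o$ is a global minimizer of \eqref{prob} with high probability on $\cP(K,R)$.
\item If $K>\sqrt R$, take the regularizer of Theorem \ref{thm:bias}(b) with $\kappa=0$. Then $\beta^o$ is the unique global minimizer of \eqref{prob} with high probability on $\cP(K,R)$.
\end{enumerate}
\end{theorem}

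The proofs of these lemmas and theorems are given in the appendix.

\begin{remark}\label{rem:all}
Letting $R\to\infty$ in Theorem \ref{thm:bias}(a) shows that no regularizer has bias at most $\kappa<1$ on $\cP(K,\infty)$, however large the constant $K$ is. Under Assumption \ref{as:inc}, Lemma \ref{lem:stage1} below shows that the srLasso has bias at most $1+\eta$ on this set whenever $0<\eta<K-1$. In this sense the $\ell_1$ norm is optimal among all regularizers when the noise level has no known upper bound.
\end{remark}

\begin{remark}
With the loss $\frac12\norm{X\beta-b}^2$, the conclusion of Theorem \ref{thm:global}(a) holds for all $K<R$. Indeed, suppose that $\beta^o$ is a global minimizer with high probability. Comparing it with $0$ at $(\beta^*,\varsigma)=(K\Lambda e_j,1)$, we find numbers $t_j=(K+o(1))\Lambda$ with $P(t_je_j)-P(0)\le t_j^2/2$. At $(0,R)$, optimality of the origin gives $P(t_je_j)-P(0)\ge Rt_j\ip{X_j}{\xi}-t_j^2/2$ for all $j$. By \eqref{SF} and Gaussian concentration, $\max_j\ip{X_j}{\xi}\ge(1-o_P(1))\Lambda$, and hence $K\ge R$. So the square-root loss does help, but it only replaces $R$ by $\sqrt R$.
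\end{remark}

\section{The d-stationary points and the proximal majorization-minimization algorithm}

In this section we consider the two local notions of solution that appear in \cite{TWST}. Assumption \ref{as:inc} is in force throughout.

\subsection{The sparse d-stationary points}

Condition \eqref{dstat} depends on the residual only through its direction. A d-stationary point therefore remains d-stationary when its residual is multiplied by $R$. We shall show that for $K<R$ this operation turns data containing a signal into data that look like pure noise. The following lemma is a variant of the classical truncated second moment bound for sparse detection \cite{Ing,ACP}.

\begin{lemma}\label{lem:tv}
Let $R\ge1$ and $0<K<R$. Let $Q_j$ be the law of
\begin{equation}\label{Qj}
\frac{K\Lambda+\ip{X_j}{\xi}}{R}\,X_j+\big(\xi-\ip{X_j}{\xi}X_j\big),\qquad\xi\sim\gamma.
\end{equation}
Then the total variation distance between $\frac1n\sum_{j=1}^nQ_j$ and $\gamma$ tends to zero.
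\end{lemma}
\begin{proof}
Let $\phi$ be the standard normal density, let $x\sim\gamma$, and put $z_j=\ip{X_j}{x}$. The density of $Q_j$ with respect to $\gamma$ is $\ell(z_j)$, where $\ell(z)=R\phi(Rz-K\Lambda)/\phi(z)$. Let
\[
I=\{z\mid |Rz-K\Lambda|\le\sqrt\Lambda\},\qquad Y_j=\ell(z_j){\bf 1}_I(z_j),\qquad Y=\frac1n\sum_jY_j .
\]
Then $\E Y_j=\int_{-\sqrt\Lambda}^{\sqrt\Lambda}\phi\to1$. Since $K<R$ and $e^{\Lambda^2/2}\le n$,
\[
Y_j\le R\exp\big((K/R+o(1))^2\Lambda^2/2\big)=o(n).
\]
For $i\ne j$, the correlation of $z_i$ and $z_j$ is at most $\mu$ in absolute value, and $I\subseteq[-\Lambda,\Lambda]$ for large $m$. On $I\times I$ their joint density is therefore at most $\phi(z_i)\phi(z_j)$ times
\[
(1-\mu^2)^{-1/2}\exp\big(\mu\Lambda^2/(1-\mu^2)\big)=1+o(1).
\]
It follows that $\E Y^2\le1+o(1)$, and so $\E|Y-1|\to0$. The remainder $\frac1n\sum_j\ell(z_j)-Y$ is nonnegative and has mean $o(1)$. This completes the proof.
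\end{proof}

\begin{theorem}\label{thm:stat}
Suppose that Assumption \ref{as:inc} holds, and let $R>1$.
\begin{enumerate}[(a)]
\item Let $K<R$ and $K'\in[K,R)$. Let $P$ be finite and directionally differentiable, and suppose that $\beta^o$ is d-stationary with high probability on $\cP(K,R)$. Then at $(\beta^*,\varsigma)=(0,R)$, with high probability, there is a d-stationary point with exactly one nonzero entry, equal to $(K'+o(1))\Lambda$.
\item Let $\eta>0$ and $K>(1+2\eta)R$. Take the MCP \eqref{mcp} with $\lambda=(1+\eta)\Lambda/\sqrt m$ and $\vartheta=(1+2\eta)R\Lambda$. Then with high probability on $\cP(K,R)$, the oracle estimator is d-stationary, and it is the only d-stationary point with at most $s$ nonzero entries.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Consider the parameter $(K'\Lambda e_j,1)\in\cP(K,R)$. Here $\beta^o=te_j$ with $t=K'\Lambda+\ip{X_j}{\xi}$, and $r^o=\xi-\ip{X_j}{\xi}X_j$. With high probability $r^o\ne0$, $|t-K'\Lambda|\le\sqrt\Lambda$, and $te_j$ is d-stationary. By \eqref{dstat}, the point $te_j$ is then also d-stationary for the data vector
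\[
tX_j+Rr^o=Rx,
\]
where $x$ is the vector \eqref{Qj} with $K'$ in place of $K$. The map $\xi\mapsto x$ is an affine bijection. Let $A_j$ be the image of the above event under this map, and let $A=\bigcup_jA_j$. Then $Q_j(A)\to1$ uniformly in $j$, and Lemma \ref{lem:tv} gives $\gamma(A)\to1$. At the parameter $(0,R)$ the data vector is $Rx$ with $x\sim\gamma$, and the claim follows.

(b) We work on the event of Lemma \ref{lem:oracle}. Almost surely $b$ is not in the span of any $s$ columns, so every $\beta$ with $\norm{\beta}_0\le s$ has a residual $r$ of length $\rho>0$. By \eqref{dstat}, such a $\beta$ is d-stationary if and only if $X^Tr=\rho w$, where
\[
\norm{w}_\infty\le\lambda,\qquad w_j=\lambda\,\sign(\beta_j)(1-|\beta_j|/\vartheta)_+\quad\mbox{whenever }\beta_j\ne0.
\]
The oracle estimator satisfies this condition, because $X_S^Tr^o=0$, $|\beta_j^o|>\vartheta$ for $j\in S$, and $\norm{X^Tr^o}_\infty\le\lambda\norm{r^o}$.

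Let $\beta$ be any such d-stationary point, and put $d=\beta-\beta^o$. Since $r=r^o-Xd$ and $\norm{d}_0\le2s$,
\begin{equation}\label{coord}
|d_j+\rho w_j-\ip{X_j}{r^o}|\le2s\mu\norm{d}_\infty,\qquad j=1,\ldots,n.
\end{equation}
Thus $\norm{d}_\infty\le(1+o(1))(\lambda\rho+\varsigma\Lambda)$. We also have $|\rho-\norm{r^o}|\le2\sqrt s\norm{d}_\infty$ and $\lambda\sqrt s\to0$. These bounds give $\rho=(1+o(1))\varsigma\sqrt m$ and $\norm{d}_\infty=O(\varsigma\Lambda)$. In particular, the right-hand side of \eqref{coord} is $o(\varsigma\Lambda)$, and
\[
\lambda\rho=(1+\eta+o(1))\varsigma\Lambda\le\vartheta .
\]
The function $t\mapsto t+\lambda\rho(1-t/\vartheta)_+$ is therefore nondecreasing on $[0,\infty)$.

If $j\notin S$ and $\beta_j\ne0$, then $|d_j+\rho w_j|\ge\lambda\rho$, which contradicts \eqref{coord}. So $\beta$ is supported in $S$. If $j\in S$ and $|\beta_j|\le\vartheta$, then $|\beta_j+\rho w_j|\le\vartheta$. But \eqref{coord} gives $|\beta_j+\rho w_j|\ge|\beta^o_j|-o(\varsigma\Lambda)>\vartheta$. Hence $|\beta_j|>\vartheta$ and $w_j=0$ for all $j\in S$. This means that $X_S^Tr=0$, and so $\beta=\beta^o$.
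\end{proof}

Since $K'$ may be arbitrarily close to $R$, the spurious point in part (a) can have a prediction error arbitrarily close to $\varsigma\Lambda$.

\subsection{The oracle property of the PMM algorithm}

We now take $P(\beta)=\lambda\norm{\beta}_1-q(\beta)$ with $q(\beta)=\sum_jq_0(\beta_j)$, where $q_0$ is convex and continuously differentiable, and
\begin{equation}\label{flat}
q_0'(0)=0,\qquad q_0'(t)=\lambda\,\sign(t)\quad\mbox{for }|t|\ge\vartheta.
\end{equation}
Both SCAD and MCP have this form. We analyze the algorithm of \cite{TWST} with both stages solved exactly. The original version allows controlled errors and uses small proximal terms in the first stage.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{{\bf Algorithm PMM with exact subproblems.} Let $\sigma_k>0$ and $\tau_k\ge0$ be bounded sequences.
\begin{description}
\item[Step 1.] Compute a minimizer $\beta^0$ of $\norm{X\beta-b}+\lambda\norm{\beta}_1$.
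\item[Step 2.] For $k=0,1,\ldots$, let $\beta^{k+1}$ be the minimizer of
\[
\norm{X\beta-b}+\lambda\norm{\beta}_1-\ip{\nabla q(\beta^k)}{\beta}+\frac{\sigma_k}{2}\norm{\beta-\beta^k}^2+\frac{\tau_k}{2}\norm{X(\beta-\beta^k)}^2 .
\]
\end{description}}}
\bigskip

The analysis uses the primal-dual witness method \cite{Wai} and follows the plan of \cite{FXZ}. We show that the first stage already reaches the flat part of the penalty. Write $G=X_S^TX_S$ and $\zeta=\sign(\beta^*_S)$.

\begin{lemma}\label{lem:stage1}
Let $\eta>0$, $K>1+\eta$ and $\lambda=(1+\eta)\Lambda/\sqrt m$. With high probability on $\cP(K,\infty)$, the minimizer $\beta^0$ is unique, it is supported on $S$, and
\[
\norm{\beta^0-\beta^o}_\infty\le(1+\eta+o(1))\varsigma\Lambda .
\]
In particular, $\lambda\norm{\cdot}_1$ has bias at most $1+\eta$ on $\cP(K,\infty)$.
\end{lemma}
\begin{proof}
We work on the event of Lemma \ref{lem:oracle}. Since $\norm{G^{-1}}_\infty\le1/(1-s\mu)$ and $\lambda^2s\to0$, we may define
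\[
\rho_0=\frac{\norm{r^o}}{\sqrt{1-\lambda^2\zeta^TG^{-1}\zeta}}=(1+o(1))\varsigma\sqrt m,\qquad d^0=-\lambda\rho_0G^{-1}\zeta .
\]
Then $\norm{d^0}_\infty\le(1+\eta+o(1))\varsigma\Lambda$. Let $\beta^0$ be supported on $S$ with $\beta^0_S=\beta^o_S+d^0$. Its signs on $S$ are $\zeta$, and its residual $r^o-X_Sd^0$ has length $\rho_0$. The unit vector $u=(r^o-X_Sd^0)/\rho_0$ satisfies $X_S^Tu=\lambda\zeta$. For $j\notin S$,
\[
|\ip{X_j}{u}|\le\big(\norm{X^Tr^o}_\infty+s\mu\norm{d^0}_\infty\big)/\rho_0<\lambda .
\]
Consequently, for every $\beta$,
\[
\norm{b-X\beta}+\lambda\norm{\beta}_1\ge\ip{u}{b-X\beta}+\lambda\norm{\beta}_1\ge\ip{u}{b},
\]
with equality at $\beta^0$. Equality forces $\beta$ to be supported in $S$ and $b-X\beta$ to be a multiple of $u$. Projecting onto the orthogonal complement of the range of $X_S$ shows that the multiple is $\rho_0$, and so $\beta=\beta^0$. The last assertion follows from $\norm{X_Sd^0}\le(1+o(1))\sqrt{|S|}\norm{d^0}_\infty$ and $\norm{X(\beta^o-\beta^*)}=O_P(\varsigma\sqrt s)$.
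\end{proof}

\begin{theorem}\label{thm:pmm}
Suppose that Assumption \ref{as:inc} holds.
\begin{enumerate}[(a)]
\item If $K<1$, no estimator equals $\beta^o$ with high probability on $\cP(K,R)$, for any $R>1$.
\item Let $\eta>0$, $K>1+2\eta$ and $\lambda=(1+\eta)\Lambda/\sqrt m$, and let \eqref{flat} hold with $\vartheta\le\eta\Lambda$. Then with high probability on $\cP(K,\infty)$, every iterate $\beta^k$ has support $S$, and $\beta^k$ converges linearly to $\beta^o$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) This is the usual detection bound. Such an estimator would be zero with high probability at $(0,1)$ and nonzero with high probability at each $(K\Lambda e_j,1)$. This contradicts Lemma \ref{lem:tv} with $R=1$.

(b) We work on the events of Lemmas \ref{lem:oracle} and \ref{lem:stage1}, with $m$ so large that $s\mu\le1/2$. If $S$ is empty, then $\beta^0=0$ also solves every subproblem in Step 2. Assume therefore that $S$ is nonempty. Call a vector \emph{admissible} if it is supported on $S$ and equals $\beta^o_S+d$ there, with $\norm{d}_\infty\le\norm{d^0}_\infty$. The entries of an admissible vector on $S$ have signs $\zeta$ and absolute values at least $(K-1-\eta-o(1))\varsigma\Lambda>\vartheta$. At such a vector, $\nabla q$ equals $\lambda\zeta$ on $S$ and vanishes elsewhere.

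Suppose that $\beta^k$ is admissible, with $\beta^k_S=\beta^o_S+d^k$. Write $\sigma=\sigma_k$, $\tau=\tau_k$ and $H=\sigma I+\tau G$. Let $d$ minimize
\[
\norm{r^o-X_Sd}+\tfrac12(d-d^k)^TH(d-d^k),
\]
and put $\rho=\norm{r^o-X_Sd}\ge\norm{r^o}$. Since $X_S^Tr^o=0$, the optimality condition is
\begin{equation}\label{foc}
Gd/\rho+H(d-d^k)=0.
\end{equation}
With $\omega=\tau+1/\rho$, this can be written as
\[
d=\frac{\tau}{\omega}\,d^k+\Big(1-\frac{\tau}{\omega}\Big)\sigma(\sigma I+\omega G)^{-1}d^k .
\]
Diagonal dominance gives $\norm{(\sigma I+\omega G)^{-1}}_\infty\le1/(\sigma+\omega/2)$, and therefore
\begin{equation}\label{contr}
\norm{d}_\infty\le\Big(1-\frac{1}{1+\rho(2\sigma+\tau)}\Big)\norm{d^k}_\infty .
\end{equation}
So the vector $\beta$ that is supported on $S$ and equals $\beta^o_S+d$ there is admissible.

We claim that $\beta=\beta^{k+1}$. On $S$ the terms coming from $\lambda\norm{\cdot}_1$ and $\nabla q(\beta^k)$ cancel, so the optimality conditions in Step 2 reduce to \eqref{foc}. For $j\notin S$ they require
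\[
|\ip{X_j}{r^o}/\rho-\ip{X_j}{X_Sw}|\le\lambda,\qquad\mbox{where}\quad w=d/\rho+\tau(d-d^k).
\]
By \eqref{foc}, $w=(I-\tau H^{-1}G)d/\rho$. Since $\norm{\tau H^{-1}}_\infty\le2$ and $\norm{G}_\infty\le3/2$, we have $\norm{w}_\infty\le4\norm{d^0}_\infty/\rho$. The left-hand side above is thus at most
\[
\frac{\norm{X^Tr^o}_\infty+4s\mu\norm{d^0}_\infty}{\norm{r^o}}\le(1+o(1))\frac{\Lambda}{\sqrt m}<\lambda .
\]
The subproblem is strongly convex, so the claim holds. By induction all iterates are admissible. Finally, $\rho\le\norm{r^o}+2\sqrt s\norm{d^0}_\infty$ at every step and $\sigma_k,\tau_k$ are bounded. Hence the factor in \eqref{contr} is bounded away from one uniformly in $k$. This completes the proof.
\end{proof}

\begin{remark}
In our normalization, the usual choice $\vartheta=a\lambda$ with a fixed $a$ satisfies $\vartheta\le\eta\Lambda$ for large $m$. The regularizer in Theorem \ref{thm:pmm}(b) needs no upper bound on $\varsigma$. By Theorem \ref{thm:global}(a), the limit of the algorithm is therefore not a global minimizer with high probability on $\cP(K,R)$ once $R>K^2$.

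A lower bound on $\varsigma$ cannot be avoided in the class \eqref{dc}. The derivative of $t\mapsto P(te_j)$ jumps by $2\lambda p(e_j)>0$ at $t=0$, so it is nonzero for all small $t$ of at least one sign. For these $t$, a least squares fit $te_j$ with a nonzero residual is not d-stationary.
\end{remark}

\section{Conclusion}

We determined the optimal bias of global minimizers in square-root-loss regression over all regularizers, for nearly isometric designs and a fixed range $R$ of noise levels. For incoherent designs and $s=n^{o(1)}$, we showed that the oracle property has the thresholds $1$, $\sqrt R$ and $R$ for the exact PMM algorithm, global minimizers and sparse d-stationary points. When $1<K<\sqrt R$, the algorithm owes its accuracy to the particular d-stationary point that its convex first stage selects.

We have not treated the boundary values of $K$, ranges $R$ that grow with $m$, or inexact subproblems. It would also be interesting to find the threshold at which all sparse local minimizers, for the best nonseparable regularizer, coincide with the oracle estimator.

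\section{Appendix}

Here we prove Lemmas \ref{lem:couple}--\ref{lem:oracle} and then Theorems \ref{thm:bias} and \ref{thm:global}. We write $D=\sqrt s\,\Lambda$, so that $D=o(\sqrt m)$ and $\sqrt s=o(D)$.

\bigskip
\noindent{\bf Proof for Lemma \ref{lem:couple}.}
\begin{proof}
Fix $s$ disjoint blocks of $N=\lfloor n/s\rfloor$ indices. Let $\mathcal V$ be the set of $0$--$1$ vectors with exactly one nonzero entry in each block and no other nonzero entry. Put $y_v=\Lambda Xv$. Partition $\R^m$ into Borel sets $C_v$, $v\in\mathcal V$, such that $v$ maximizes $\ip{y_v}{x}$ over $\mathcal V$ whenever $x\in C_v$. Let $\pi_v=\gamma(C_v)$. For $\pi_v>0$, let $\nu_v$ be $\gamma$ conditioned on $C_v$. Then
\[
\mathrm{KL}(\nu_v\,\|\,N(y_v,I_m))=\log\frac1{\pi_v}-\int\ip{y_v}{x}\,d\nu_v(x)+\frac12\norm{y_v}^2 .
\]
Draw $v$ from $\pi$. Given $v$, draw $(\xi',\xi+y_v)$ from an optimal coupling of $\nu_v$ and $N(y_v,I_m)$. The conditional law of $\xi$ is $\gamma$ for every $v$, so $\xi$ is independent of $v$. The law of $\xi'$ is $\sum_v\pi_v\nu_v=\gamma$. The entropy of $\pi$ is at most $\log|\mathcal V|$, and Talagrand's inequality gives
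\[
\E\norm{\xi'-\xi-y_v}^2\le2\log|\mathcal V|-2\,\E\max_{v'\in\mathcal V}\ip{y_{v'}}{\xi'}+\max_{v'\in\mathcal V}\norm{y_{v'}}^2 .
\]
The first term is $2s\log N\le D^2$, and the last is at most $(1+\delta_{2s})D^2$. The maximum in the middle term is a sum of maxima over the blocks. Since $\norm{X_i-X_j}^2\ge2(1-\delta_{2s})$, inequality \eqref{SF} shows that its expectation is at least $(1-o(1))D^2$. The right-hand side is therefore at most $o(D^2)$.
\end{proof}

\noindent{\bf Proof for Lemma \ref{lem:reg}.}
\begin{proof}
In \eqref{reg} we may give $v_j$ the sign of $\beta_j$. Writing $\omega_j=|v_j|$, we obtain
\[
P(\beta)=\alpha_1\norm{\beta}_1+\min_{\omega\in[0,1]^n,\ \sum_j\omega_j\le s}\ \sum_{j=1}^n\big(M(1-\omega_j)|\beta_j|+\alpha_0\omega_j^2\big).
\]
Taking $\omega$ to be the indicator of the support shows that $g(\beta)\le g_0(\beta)$ when $\norm{\beta}_0\le s$.

Now let $\beta$ be arbitrary, with an optimal $\omega$. The loss is $1$-Lipschitz in each coordinate. Hence setting to zero the nonzero entries with $M(1-\omega_j)>1$, if there are any, strictly decreases $g$. The remaining nonzero entries have $\omega_j\ge1-1/M$, so their number is at most $s/(1-1/M)<s+1$.

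For a vector with at most $s$ nonzero entries, the constraint $\sum_j\omega_j\le s$ can be dropped. The $j$-th summand then has the minimum $M|\beta_j|-M^2\beta_j^2/(4\alpha_0)$ if $M|\beta_j|\le2\alpha_0$, and $\alpha_0$ otherwise. If $0<M|\beta_j|\le2\alpha_0$, this minimum is at least $M|\beta_j|/2>|\beta_j|$. Setting these entries to zero again strictly decreases $g$.

The two steps produce a vector $\beta'$ with $\norm{\beta'}_0\le s$ and $g_0(\beta')=g(\beta')\le g(\beta)$, where the inequality is strict unless $\beta'=\beta$. Problem \eqref{l0l1} has a minimizer, because $g_0$ is lower semicontinuous and $\delta_s<1$. It follows that the two problems have the same optimal value and the same minimizers.
\end{proof}

\noindent{\bf Proof for Lemma \ref{lem:oracle}.}
\begin{proof}
The vector $r^o/\varsigma$ is the projection of $\xi$ onto a subspace of dimension $m-|S|=(1-o(1))m$, which gives the first claim. Each $\ip{X_j}{r^o}/\varsigma$ is centered Gaussian with variance at most one. By a union bound, all of them are at most $\sqrt{2\log n}=(1+o(1))\Lambda$ in absolute value with probability tending to one. Finally, $(\beta^o-\beta^*)_S/\varsigma$ is centered Gaussian with covariance $(X_S^TX_S)^{-1}$, whose diagonal entries are at most $1/(1-s\mu)$. Its largest absolute entry is $O_P(\sqrt{\log(2s)})=o_P(\Lambda)$.
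\end{proof}

\noindent{\bf Proof for Theorem \ref{thm:bias}(a).}
\begin{proof}
Suppose that some regularizer has bias at most $\kappa$, where $0\le\kappa<\kappa_*$. Then $\kappa<1$ and
\begin{equation}\label{contra}
0<K-\kappa<\sqrt R(1-\kappa).
\end{equation}
Put $t_1=R-\kappa(R-1)=\kappa+R(1-\kappa)$, which exceeds $K$ by \eqref{contra}. Fix an integer $L\ge2$, and let
\[
\Delta=\frac{t_1-K}{L-1},\qquad t_i=t_1-(i-1)\Delta,\quad i=1,\ldots,L,
\]
so that $t_L=K$. Take $\xi,\xi',v$ from Lemma \ref{lem:couple}, put $y=\Lambda Xv$, and define the data vectors
\[
b_0=R\xi',\qquad b_i=t_iy+\xi,\quad i=1,\ldots,L .
\]
The vector $b_0$ follows the model \eqref{model} with parameter $(0,R)$. Given $v$, the vector $b_i$ follows it with parameter $(t_i\Lambda v,1)$. All these parameters lie in $\cP(K,R)$. Since $L$ is fixed, with probability tending to one there are global minimizers $\hat\beta_i$ for the data $b_i$ whose fits $f_i=X\hat\beta_i$ satisfy
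\begin{equation}\label{fits}
\norm{f_0}=o(D),\qquad f_i=t_iy+h_i,\quad\norm{h_i}\le(\kappa+o(1))D,\quad i=1,\ldots,L .
\end{equation}
By Lemma \ref{lem:couple} and the independence of $y$ and $\xi$, with probability tending to one we also have
\begin{equation}\label{noise}
\norm{\xi'-\xi-y}=o(D),\qquad\norm{\xi}=(1+o(1))\sqrt m,\qquad|\ip{y}{\xi}|=o(D\sqrt m).
\end{equation}
For each large $m$, fix one outcome for which \eqref{fits} and \eqref{noise} hold. The rest of the proof is deterministic.

Let $\hat\beta_{L+1}=\hat\beta_0$ and $f_{L+1}=f_0$. The values $P(\hat\beta_i)$ are finite, and optimality gives
\[
\norm{b_i-f_i}+P(\hat\beta_i)\le\norm{b_i-f_{i+1}}+P(\hat\beta_{i+1}),\qquad i=0,\ldots,L .
\]
When we add these inequalities, the regularizer cancels:
\begin{equation}\label{cycle}
\sum_{i=0}^L\big(\norm{b_i-f_{i+1}}-\norm{b_i-f_i}\big)\ge0 .
\end{equation}
Write $b_i=c_i+\varsigma_i\xi$, where $\varsigma_0=R$, $c_0=R(\xi'-\xi)$, and $\varsigma_i=1$, $c_i=t_iy$ for $i\ge1$. By \eqref{noise}, $\norm{c_0-Ry}=o(D)$. Let $u=\xi/\norm{\xi}$, and let $\Pi$ be the projection onto $u^\perp$. All the vectors $f_j$ and $c_i$ have length $O(D)$, so Lemma \ref{lem:exp} gives
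\[
\norm{b_i-f_j}=\varsigma_i\norm{\xi}-\ip{u}{f_j-c_i}+\frac{\norm{\Pi(f_j-c_i)}^2}{2\varsigma_i\norm{\xi}}+O(D^3/m).
\]
The linear terms contribute $-\sum_i\ip{u}{f_{i+1}-f_i}=0$ to \eqref{cycle}. This is the step that uses the square-root loss, whose gradient is the same at both noise levels. Multiplying \eqref{cycle} by $2\norm{\xi}/D^2$, we get
\begin{equation}\label{quad}
\sum_{i=0}^L\frac{\norm{\Pi(f_{i+1}-c_i)}^2-\norm{\Pi(f_i-c_i)}^2}{\varsigma_iD^2}\ge-o(1).
\end{equation}

Put $\theta=\Pi y/D$ and $a_i=\Pi h_i/D$. Since $\delta_{2s}\to0$, \eqref{fits} and \eqref{noise} give $\norm{\theta}=1+o(1)$ and $\norm{a_i}\le\kappa+o(1)$. Up to $o(1)$, the terms of \eqref{quad} are
\[
\begin{array}{ll}
R^{-1}\norm{a_1-(R-t_1)\theta}^2-R,&\quad i=0,\\[3pt]
\norm{a_{i+1}-\Delta\theta}^2-\norm{a_i}^2,&\quad 1\le i\le L-1,\\[3pt]
K^2-\norm{a_L}^2,&\quad i=L.
\end{array}
\]
For the middle terms we use $\norm{a_{i+1}-\Delta\theta}^2\le\norm{a_{i+1}}^2+2\kappa\Delta+\Delta^2+o(1)$. The squares $\norm{a_i}^2$ then telescope, which leaves
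\[
\frac1R\norm{a_1-(R-t_1)\theta}^2-\norm{a_1}^2-R+K^2+(t_1-K)(2\kappa+\Delta)\ge-o(1).
\]
For any vectors $a$ and $w$ we have $\norm{a+w}^2/R-\norm{a}^2\le\norm{w}^2/(R-1)$. As $R-t_1=\kappa(R-1)$, the first two terms add up to at most $\kappa^2(R-1)+o(1)$. Letting $m\to\infty$ and then $L\to\infty$, we conclude that
\[
0\le\kappa^2(R-1)-R+K^2+2\kappa(t_1-K)=(K-\kappa)^2-R(1-\kappa)^2 .
\]
This contradicts \eqref{contra}.
\end{proof}

\noindent{\bf Proof for Theorem \ref{thm:bias}(b).}
\begin{proof}
Let $\hat\beta$ be any global minimizer. None of the random bounds below depends on this choice. By Lemma \ref{lem:reg}, $\hat\beta$ minimizes $\norm{X\beta-b}+W(\beta)/\sqrt m$ subject to $\norm{\beta}_0\le s$, where
\[
W(\beta)=\kappa\Lambda\norm{\beta}_1+\frac c2\Lambda^2\norm{\beta}_0 .
\]
Let $z=X^T\xi$. Each $z_j$ is standard normal, so $\E(|z_j|-\Lambda)_+^2\le e^{-\Lambda^2/2}=s/n$. Thus both $\norm{z_S}$ and $(\sum_j(|z_j|-\Lambda)_+^2)^{1/2}$ are $O_P(\sqrt s)$, and simultaneously for all $h$,
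\begin{equation}\label{zh}
|\ip{z}{h}|\le\Lambda\sum_{j\notin S}|h_j|+O_P(\sqrt s)\norm{h}.
\end{equation}
For $\norm{h}_0\le2s$, this bound is $O_P(D)\norm{h}$. We shall also use the identity
\begin{equation}\label{id}
\norm{\varsigma\xi-Xh}-\norm{\varsigma\xi}=\frac{\norm{Xh}^2-2\varsigma\ip{z}{h}}{\norm{\varsigma\xi-Xh}+\norm{\varsigma\xi}} .
\end{equation}

We first bound $h=\hat\beta-\beta^*$ crudely. Comparing $\hat\beta$ with $\beta^*$ shows that \eqref{id} is at most $(D\norm{h}+cD^2/2)/\sqrt m$. Hence
\[
\norm{Xh}^2\le O_P(D)\norm{h}+\frac{2R\norm{\xi}+\norm{Xh}}{\sqrt m}\Big(D\norm{h}+\frac c2D^2\Big).
\]
Since $\norm{Xh}=(1+o(1))\norm{h}$ and $D=o(\sqrt m)$, it follows that $\norm{h}=O_P(D)$.

Next we compare $\hat\beta$ with the shrunken vector $\tilde\beta=\beta^*-\kappa\varsigma\Lambda\,\sign(\beta^*)$. For both $h=\hat\beta-\beta^*$ and $h=\tilde\beta-\beta^*$, identity \eqref{id} gives
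\[
\sqrt m\big(\norm{\varsigma\xi-Xh}-\norm{\varsigma\xi}\big)=\frac{\norm{h}^2}{2\varsigma}-\ip{z}{h}+o_P(D^2).
\]
Together with \eqref{zh}, the optimality of $\hat\beta$ yields
\[
\frac{\norm{\hat\beta-\beta^*}^2}{2\varsigma}-\Lambda\sum_{j\notin S}|\hat\beta_j|+W(\hat\beta)\le\frac{\norm{\tilde\beta-\beta^*}^2}{2\varsigma}+W(\tilde\beta)+o_P(D^2).
\]
Let $x$, $\tilde x$ and $x^*$ be $\hat\beta$, $\tilde\beta$ and $\beta^*$ divided by $\varsigma\Lambda$. Dividing the last inequality by $\varsigma\Lambda^2$, we obtain
\begin{equation}\label{sep}
\sum_{j=1}^n\big(\psi_j(x_j)-\psi_j(\tilde x_j)\big)\le o_P(s),
\end{equation}
where
\[
\psi_j(t)=\frac c{2\varsigma}{\bf 1}_{\{t\ne0\}}+
\begin{cases}\frac12(t-x_j^*)^2+\kappa|t|,&j\in S,\\[2pt]
\frac12t^2-(1-\kappa)|t|,&j\notin S.\end{cases}
\]
Let $\nu=\min\{1-R(1-\kappa)^2/c,\ 1-c/(K-\kappa)^2\}>0$. We claim that $\psi_j(t)-\psi_j(\tilde x_j)\ge\frac\nu2(t-\tilde x_j)^2$ for all $j$ and $t$.

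For $j\notin S$ we have $\tilde x_j=0$, and the claim follows from $\varsigma\le R$ and
\[
(1-\kappa)|t|\le\frac{c}{2R}+\frac{R(1-\kappa)^2}{2c}t^2 .
\]
For $j\in S$, the function $\frac12(t-x_j^*)^2+\kappa|t|$ is $1$-strongly convex with minimizer $\tilde x_j$, and $|\tilde x_j|\ge K-\kappa>0$. This proves the claim for $t\ne0$. At $t=0$ we lose the additional amount $c/(2\varsigma)\le c/2\le(1-\nu)\tilde x_j^2/2$, so the claim holds there as well.

Now \eqref{sep} gives $\norm{\hat\beta-\tilde\beta}=o_P(D)$. Since $\norm{\tilde\beta-\beta^*}=\kappa\varsigma\Lambda\sqrt{|S|}$ and $\delta_{2s}\to0$, inequality \eqref{biasdef} follows.
\end{proof}

\noindent{\bf Proof for Theorem \ref{thm:global}.}
\begin{proof}
(a) Such a regularizer would have bias at most $0$ on the subset $\cP(\max\{K,1\},R)$. Since $\max\{K,1\}<\sqrt R$, this contradicts Theorem \ref{thm:bias}(a).

(b) Here $R<c<K^2$ and $\alpha_1=0$. Let $\hat\beta$ be any global minimizer, with support $T$, residual $r$ and $\rho=\norm{r}$. By Lemma \ref{lem:reg}, it solves \eqref{l0l1}, so $|T|\le s$ and $X_T^Tr=0$. Put $d=\hat\beta-\beta^o$. The preceding proof and Lemma \ref{lem:oracle} give $\norm{d}=O_P(D)$. Hence $\rho=(1+o_P(1))\varsigma\sqrt m$ and $\mu\norm{d}_1=O_P(s\mu\Lambda)=o_P(\Lambda)$. Since $r=r^o-Xd$, uniformly in $j$ we have
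\begin{equation}\label{corr}
\ip{X_j}{r}=\ip{X_j}{r^o}-d_j+o_P(\Lambda).
\end{equation}

Suppose that $j\in T\setminus S$. By \eqref{corr} and Lemma \ref{lem:oracle}, $|\hat\beta_j|\le(1+o_P(1))\varsigma\Lambda$. Setting this entry to zero raises the loss by
\[
\sqrt{\rho^2+\hat\beta_j^2}-\rho\le\frac{\hat\beta_j^2}{2\rho}\le(R+o_P(1))\frac{\Lambda^2}{2\sqrt m}.
\]
With high probability this is less than $\alpha_0$, which contradicts optimality. Thus $T\subseteq S$.

Suppose next that $j\in S\setminus T$. Then $|T|<s$, and \eqref{corr} gives $|\ip{X_j}{r}|\ge(K-o_P(1))\varsigma\Lambda$. Adding $\ip{X_j}{r}e_j$ to $\hat\beta$ is feasible in \eqref{l0l1} and lowers the loss by
\[
\rho-\sqrt{\rho^2-\ip{X_j}{r}^2}\ge\frac{\ip{X_j}{r}^2}{2\rho}\ge(K^2-o_P(1))\frac{\Lambda^2}{2\sqrt m}.
\]
With high probability this exceeds $\alpha_0$, which is again a contradiction. Therefore $T=S$, and $X_S^Tr=0$ gives $\hat\beta=\beta^o$.
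\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACP} E. Arias-Castro, E. J. Cand\`es and Y. Plan, Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism, \emph{Ann. Statist.} 39 (2011).
\bibitem{Bel} P. C. Bellec, The noise barrier and the large signal bias of the Lasso and other convex estimators, arXiv:1804.01230.
\bibitem{BCW} A. Belloni, V. Chernozhukov and L. Wang, Square-root lasso: pivotal recovery of sparse signals via conic programming, \emph{Biometrika} 98 (2011).
\bibitem{BCW2} A. Belloni, V. Chernozhukov and L. Wang, Pivotal estimation via square-root Lasso in nonparametric regression, \emph{Ann. Statist.} 42 (2014).
\bibitem{CM} M. Celentano and A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, \emph{Ann. Statist.} 50 (2022).
\bibitem{Der} A. Derumigny, Improved bounds for square-root Lasso and square-root Slope, \emph{Electron. J. Stat.} 12 (2018).
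\bibitem{FL} J. Fan and R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, \emph{J. Amer. Statist. Assoc.} 96 (2001).
\bibitem{FXZ} J. Fan, L. Xue and H. Zou, Strong oracle optimality of folded concave penalized estimation, \emph{Ann. Statist.} 42 (2014).
\bibitem{GM} W. Gangbo and R. J. McCann, The geometry of optimal transportation, \emph{Acta Math.} 177 (1996).
\bibitem{GTT} J. Gotoh, A. Takeda and K. Tono, DC formulations and algorithms for sparse optimization problems, \emph{Math. Program.} 169 (2018).
\bibitem{Ing} Yu. I. Ingster, Some problems of hypothesis testing leading to infinitely divisible distributions, \emph{Math. Methods Statist.} 6 (1997).
\bibitem{LW} P.-L. Loh and M. J. Wainwright, Support recovery without incoherence: a case for nonconvex regularization, \emph{Ann. Statist.} 45 (2017).
\bibitem{MRD} R. Mazumder, P. Radchenko and A. Dedieu, Subset selection with shrinkage: sparse linear modeling when the SNR is low, \emph{Oper. Res.} 71 (2023).
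\bibitem{Nda} M. Ndaoud, Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach, preprint (2020).
\bibitem{SCG} S. Sardy, M. van Cutsem and S. van de Geer, The pivotal information criterion, arXiv:2603.04172.
\bibitem{SvdG} B. Stucky and S. van de Geer, Sharp oracle inequalities for square root regularization, \emph{J. Mach. Learn. Res.} 18 (2017).
\bibitem{SZ} T. Sun and C.-H. Zhang, Scaled sparse linear regression, \emph{Biometrika} 99 (2012).
\bibitem{Tal} M. Talagrand, Transportation cost for Gaussian and other product measures, \emph{Geom. Funct. Anal.} 6 (1996).
\bibitem{TWST} P. Tang, C. Wang, D. Sun and K.-C. Toh, A sparse semismooth Newton based proximal majorization-minimization algorithm for nonconvex square-root-loss regression problems, \emph{J. Mach. Learn. Res.} 21 (2020).
\bibitem{Tib} R. Tibshirani, Regression shrinkage and selection via the lasso, \emph{J. Roy. Statist. Soc. Ser. B} 58 (1996).
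\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{Wai} M. J. Wainwright, Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), \emph{IEEE Trans. Inform. Theory} 55 (2009).
\bibitem{Zha} C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, \emph{Ann. Statist.} 38 (2010).
\bibitem{ZZ} C.-H. Zhang and T. Zhang, A general theory of concave regularization for high-dimensional sparse estimation problems, \emph{Statist. Sci.} 27 (2012).
\bibitem{ZWJ} Y. Zhang, M. J. Wainwright and M. I. Jordan, Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, \emph{Electron. J. Stat.} 11 (2017).
\end{thebibliography}

\end{document}
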